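# High-Accuracy Nuclear Norm Regularization with Lipschitz Losses: An SVD-free Approach and a Query-Optimal One

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of $f(A)+\lambda\|A\|_*$ over $m\times n$ matrices, $m\le n$. The loss $f$ is convex, $G$-Lipschitz in the Frobenius norm, and accessed through exact values and subgradients. A bound on the nuclear norm of a minimizer is known. To reach accuracy $\epsilon$, the SVD-free method of Xiao et al. takes $O(1/\epsilon^2)$ iterations, and cutting-plane methods take $O(mn\log(1/\epsilon))$ iterations of cost $O(m^2n^2)$. We show that the regularizer lowers the effective dimension from $mn$ to $\min\{k,m\}\,n$, where $k=G^2/\lambda^2\ge1$. No smoothness, growth condition or strict complementarity is assumed.

Our first algorithm is SVD-free. It uses $O(k^{3/2}n\log^2(n/\epsilon))$ subgradients, $O(k^{3/2}\log(n/\epsilon))$ leading singular pairs, and $\tilde O(k^{7/2}n^3)$ further operations. Our second algorithm, for which we bound only the number of queries, uses $O(\min\{k,m\}\,n\log(1/\epsilon))$ subgradients. When $G\ge2\lambda$, $n\ge2$ and $\epsilon$ is below an explicit threshold, its query count is optimal up to an absolute constant, even among randomized algorithms.

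## 1 Introduction

The nuclear norm is the standard convex penalty for learning a low-rank matrix. It leads to the problem

$$\min_{A\in\mathbb R^{m\times n}}F(A)=f(A)+\lambda\|A\|_*, \tag{1}$$

where $m\le n$ and $f$ is a convex loss. We assume that $f$ is $G$-Lipschitz in the Frobenius norm, and we allow it to be non-smooth.

Xiao et al. [2017] solve (1) without singular value decompositions (SVDs). Their algorithm SECONE spends $O(mn)$ operations and one leading singular pair on each iteration, and their main theorem gives the rate $O(1/\sqrt T)$ after $T$ iterations. At this rate, each extra digit of accuracy multiplies the work by one hundred. Cutting-plane methods have a logarithmic dependence on the accuracy, but they treat (1) as a problem in $mn$ variables. For square matrices their bounds are of order $n^2$ subgradients and $n^6$ operations per digit.

We show that the cost of high accuracy is governed by
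$$k=G^2/\lambda^2 .$$
At a minimizer $A_*$, some subgradient of $f$ has at least $\operatorname{rank}(A_*)$ singular values equal to $\lambda$. Hence $\operatorname{rank}(A_*)\le k$, and $k\ll m$ is the regime in which the penalty by itself forces low rank. Our starting point is that any approximate dual solution confines all good primal points to a thin neighborhood of a subspace of dimension $O(kn)$. This leads to three results, for an exact first-order oracle and a known bound $\|A_*\|_*\le R$.

1. **An SVD-free algorithm with polylogarithmic dependence on $1/\epsilon$** (Theorem 1). For square matrices and bounded $G/\lambda$, it makes $\tilde O(n)$ queries at an amortized cost of $\tilde O(n^2)$ each, and computes $\tilde O(1)$ leading singular pairs in total.
2. **Linear convergence in the reduced dimension** (Theorem 2). A second algorithm has error $O(GR\,e^{-cT/(n\min\{k,m\})})$ after $T$ queries. Its error is also $O((n+k^2)G^2R/(\lambda T^2))$. This algorithm is not SVD-free, and we do not bound its running time.
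3. **A matching lower bound** (Theorem 3). Suppose $G\ge2\lambda$, $n\ge2$, and $\epsilon$ is at most a small constant times $\min\{G^2R/(\lambda n),\,GR/\sqrt n\}$. Then the query count of the second algorithm is optimal in all of $m,n,G,\lambda,R,\epsilon$, with no logarithmic gap.

These are high-accuracy results. We claim no improvement for budgets of fewer than about $n$ queries.

**Applications** Two common non-smooth models fit our assumptions.

- **Robust Low-rank Matrix Approximation:** For a data matrix $B$, the loss $f(A)=\frac1{mn}\sum_{ij}|A_{ij}-B_{ij}|$ has $G=(mn)^{-1/2}$, so $k=1/(mn\lambda^2)$.
- **Low-rank Matrix Classification:** The average hinge loss over examples of Frobenius norm at most one has $G=1$. Thus $k=1/\lambda^2$, whatever the size of the matrices.

## 2 Related Work

We review methods for the regularized and constrained problems, and then the localization techniques that we build on.

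### 2.1 Nuclear-norm Regularized Problems

For a general Lipschitz loss, the proximal subgradient method [Duchi and Singer, 2009] and SECONE [Xiao et al., 2017] both converge at the rate $O(1/\sqrt T)$. Garber and Kaplan [2022] obtain $O(1/T)$ with low-rank decompositions for related problems, using a smooth saddle-point representation, strict complementarity and a warm start.

Solving subproblems on an active subspace is the idea behind the method of Hsieh and Olsen [2014] and behind spectral bundle methods [Helmberg and Rendl, 2000; Ding and Grimmer, 2023]. Our first algorithm belongs to this family. Its damped dual update resembles that of the working-set method Blitz [Johnson and Guestrin, 2015].

### 2.2 Nuclear-norm Constrained Problems

Over a nuclear-norm ball of radius $R$, the method of Thekumparampil et al. [2020] uses $O(G^2R^2/\epsilon^2)$ subgradients and linear minimizations. Bullins et al. [2026] show that a feasible set much smaller than a Euclidean ball permits faster non-smooth rates. Martínez-Rubio and Guzmán [2026] and Loginov et al. [2026] obtain such rates with level methods based on Steiner points, where the domain enters through its Gaussian width. The nuclear-norm ball has width of order $\sqrt nR$, which corresponds to $\tilde O(\sqrt nGR/\epsilon)$ queries. These bounds are polynomial in $1/\epsilon$.

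### 2.3 Cutting-plane Methods

In dimension $d$, Vaidya's method [1996] uses $O(d\log(d/\epsilon))$ queries. Jiang et al. [2020] reduce the amortized work per query to $O(d^2)$ with randomization. Obozov and Gasnikov [2026] give a deterministic method with $O(d^2)$ work per iteration. To our knowledge, taking $d=mn$ in these results gives the best previous high-accuracy guarantees for (1) with a general Lipschitz loss. The extraction of dual certificates from such methods is studied by Nemirovski et al. [2010].

Our second algorithm is a level method [Lemaréchal et al., 1995]. Its potential is the Wills functional [Wills, 1973] in the integral form of Hadwiger [1975]. The associated distribution is studied by Lotz et al. [2020]. Potentials based on a set inflated at several scales appear in contextual search [Liu et al., 2021]. What we add is a bound on the growth of the Wills functional under dilation, together with its application to the level sets of (1).

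## 3 Main Results

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. Distances and projections $\Pi$ refer to the Frobenius norm. From here on, all constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

**Assumption 1.** The function $f:\mathbb R^{m\times n}\to\mathbb R$ is convex and $G$-Lipschitz in $\|\cdot\|_F$, with $m\le n$ and $0<\lambda\le G$. Problem (1) has a minimizer $A_*$ in $\mathcal D=\{A:\|A\|_*\le R\}$. The numbers $G,\lambda,R$ are known. A query at $X$ returns $f(X)$ and some $g_X\in\partial f(X)$.

If $\lambda>G$, the zero matrix is optimal. It is also $GR$-optimal in every case, so we take $0<\epsilon\le GR$. Put
$$k=G^2/\lambda^2,\qquad \kappa=\min\{k,m\}.$$
In both algorithms, $u$ denotes the smallest value of $F$ at the points queried so far.

### 3.1 Dual Certificates

A query at $X$ yields the linearization $\ell_X(A)=f(X)+\langle g_X,A-X\rangle$. We call any convex combination of linearizations a *certificate*. A certificate has the form $\ell(A)=\ell(0)+\langle Y,A\rangle$ with $\|Y\|_F\le G$, and $\ell\le f$. It therefore gives the lower bound

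$$\beta(\ell):=\min_{A\in\mathcal D}\{\ell(A)+\lambda\|A\|_*\}=\ell(0)-R\,[\|Y\|_2-\lambda]_+\le F(A_*). \tag{2}$$

Let $r$ be the number of singular values of $Y$ above $\lambda/2$, or $r=1$ if there are none. Then $r\le4\kappa$. Let $U,V$ hold the top $r$ left and right singular vectors of $Y$. Set $P=UU^\top$, $Q=VV^\top$, $P^\perp=I-P$, $Q^\perp=I-Q$, and
$$\mathcal T(\ell)=\{A:P^\perp AQ^\perp=0\}.$$
This subspace has dimension $r(m+n-r)\le8\kappa n$.

**Lemma 1.** *Let $\ell$ be a certificate, let $A\in\mathcal D$, and put $\gamma=\ell(A)+\lambda\|A\|_*-\beta(\ell)$. Then*
$$\|P^\perp AQ^\perp\|_*\le 2\gamma/\lambda,\qquad \|A-PAQ\|_*\le\min\{2R,\sqrt{8R\gamma/\lambda}\}.$$

The first bound is linear in $\gamma$. As a result, the directions outside $\mathcal T(\ell)$ do not become harder to handle as the accuracy improves.

### 3.2 An SVD-free Algorithm

Algorithm 1 solves (1) on $\mathcal T(\ell)$ and moves $\ell$ a fixed fraction toward the certificate of this smaller problem. Section 4.2 implements step 4.

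---
**Algorithm 1** Subspace Cutting Planes with Dual Damping

1. **Initialize:** query $0$, and set $\ell=\ell_0$, $\theta=\lambda/(5G)$, $\eta=\epsilon/5$.
2. **for** $j=1$ **to** $J=\lceil\theta^{-1}\log(GR/\eta)\rceil$ **do**
3. &emsp;Compute $U,V$ for $\ell$ by leading singular pairs and deflation.
4. &emsp;Run cutting planes in $\mathcal T(\ell)$ to find a certificate $\ell'$ such that, with the updated $u$,
$$\ell'(B)+\lambda\|B\|_*\ge u-3\eta\quad\text{for all }B\in\mathcal T(\ell)\text{ with }\|B\|_F\le R. \tag{3}$$
5. &emsp;Set $\ell\leftarrow(1-\theta)\ell+\theta\ell'$.
6. **end for**
7. **Output:** the queried point $\hat A$ with the smallest estimated value of $F$. Step 4 provides estimates with one-sided error at most $\eta$.
---

We count exact real operations, including comparisons and square roots. Like Xiao et al. [2017], we treat a leading singular pair as a primitive, and we count its uses separately.

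**Theorem 1.** *Under Assumption 1, let $0<\epsilon\le GR$ and $\Lambda=\log(2nGR/\epsilon)$. Algorithm 1 is deterministic and returns $\hat A$ with $F(\hat A)-F(A_*)\le\epsilon$. It uses*

- *$O(k^{3/2}n\Lambda^2)$ queries,*
- *$O(k^{3/2}\Lambda)$ leading singular pairs, and*
- *$O(k^{7/2}n^3\Lambda^5)$ other operations.*

The work is $O(k^2n^2\Lambda^3)$ when amortized over the query budget. For $m=n$ and bounded $k$, this is the per-iteration cost of SECONE up to logarithms, and the total is $\tilde O(n^3)$, compared with $\tilde O(n^6)$ for general cutting planes. The radius $R$ appears only in $\Lambda$, so a crude bound suffices. For example, $R=f(0)/\lambda$ is valid when $f\ge0$.

### 3.3 A Query-Optimal Algorithm

For a nonempty compact convex set $K\subset\mathbb R^{m\times n}$, define
$$\Phi(K)=\log\int e^{-\operatorname{dist}(X,K)^2/2}\,\frac{dX}{(2\pi)^{mn/2}} .$$
Let $\nu_K$ be the probability distribution with density proportional to the integrand, and let $c(K)$ be its mean. Let
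$$\hat F(A)=\max_X\ell_X(A)+\lambda\|A\|_*,\qquad \beta=\min_{\mathcal D}\hat F,$$
where $X$ ranges over the points queried so far. Then $\beta\le F(A_*)\le u$.

---
**Algorithm 2** Level Method with Smoothed Centroids

1. **Initialize:** query $0$.
2. **for** each $s=0,1,\dots$ with $\Delta_s:=GR(3/4)^s>\epsilon$ **do**
3. &emsp;Set $\tau_s=u-\Delta_s/2$ and $\delta_s=\Delta_s/(16G)$.
4. &emsp;**while** $u-\beta>3\Delta_s/4$ **do**
5. &emsp;&emsp;Set $K=\{A\in\mathcal D:\hat F(A)\le\tau_s\}$ and $C=\delta_s\,c(K/\delta_s)$.
6. &emsp;&emsp;Query $A^+=\arg\min_A\{\lambda\|A\|_*+\frac{G}{8\delta_s}\|A-C\|_F^2\}$, and update $\hat F,u,\beta$.
7. &emsp;**end while**
8. **end for**
9. **Output:** the queried point $\hat A$ with the smallest value of $F$.
---

Define

$$H(\epsilon)=\min\Big\{\frac{G^2R}{\lambda\epsilon},\frac{G^2R^2}{\epsilon^2}\Big\},\qquad N(\epsilon)=\kappa n\log\Big(1+\frac1\kappa\sqrt{\frac{H(\epsilon)}n}\Big)+\kappa^2\log\Big(1+\frac{GR}{\kappa^{3/2}\epsilon}\Big).$$

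**Theorem 2.** *Under Assumption 1, for every $0<\epsilon\le GR$, Algorithm 2 returns $\hat A$ with $F(\hat A)-F(A_*)\le\epsilon$ after $O(N(\epsilon))$ queries.*

Two simpler bounds follow. First, $N(\epsilon)\le2\kappa n\log(2GR/\epsilon)$. Second, the last term of $N(\epsilon)$ increases with $\kappa$, and $\log(1+t)\le\min\{t,\sqrt t\}$. Hence $N(\epsilon)\le(\sqrt n+k)\sqrt{G^2R/(\lambda\epsilon)}$. Algorithm 2 uses $\epsilon$ only to stop. If it is left running, the best of its first $T$ queries satisfies

$$F(\hat A_T)-F(A_*)=O\Big(\min\Big\{\frac{(n+k^2)G^2R}{\lambda T^2},\;GR\,e^{-cT/(\kappa n)}\Big\}\Big) \tag{4}$$

for an absolute constant $c>0$.

### 3.4 A Matching Lower Bound

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $n\ge\max\{m,2\}$, $G\ge2\lambda$ and $H(\epsilon)\ge C_0n$. Suppose that a possibly randomized algorithm returns an $\epsilon$-optimal point with probability at least $2/3$ for every loss and oracle satisfying Assumption 1. Then it makes $\Omega(N(\epsilon))$ queries in the worst case.*

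Under these conditions, the minimax query complexity of (1) is $\Theta(N(\epsilon))$. Letting $\epsilon\to0$ shows that $\kappa n$ is the correct order in the exponent of (4). The $1/T^2$ term is also sharp on a range of accuracies. If $4\le k\le\min\{m,\sqrt n\}$ and $C_0n\le H(\epsilon)\le k^2n$, the complexity is $\Theta\big(\sqrt{nG^2R/(\lambda\epsilon)}\big)$.

## 4 Analysis

### 4.1 Proof of Lemma 1

Let $\mu=\max\{\lambda,\|Y\|_2\}$. By (2) and $\|A\|_*\le R$,
$$\gamma=\langle Y,A\rangle+\lambda\|A\|_*+R(\mu-\lambda)\ge\langle Y,A\rangle+\mu\|A\|_* .$$
We have $Y=PYQ+P^\perp YQ^\perp$ and $\|P^\perp YQ^\perp\|_2\le\lambda/2$. For unit vectors $x,y$, put $t^2=\|P^\perp x\|^2+\|Q^\perp y\|^2$. The inequality $ab\le(a^2+b^2)/2$ gives
$$-x^\top Yy\le\mu\|Px\|\|Qy\|+\tfrac\lambda2\|P^\perp x\|\|Q^\perp y\|\le\mu\big(1-\tfrac{t^2}2\big)+\tfrac\lambda4t^2\le\mu-\tfrac\lambda4t^2 .$$
Apply this to each term of an SVD $A=\sum_i\sigma_ix_iy_i^\top$. With the corresponding numbers $t_i$, we obtain $\sum_i\sigma_it_i^2\le4\gamma/\lambda$. Therefore
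$$\|P^\perp AQ^\perp\|_*\le\sum_i\sigma_i\|P^\perp x_i\|\|Q^\perp y_i\|\le\tfrac12\sum_i\sigma_it_i^2\le2\gamma/\lambda .$$
Since $A-PAQ=P^\perp A+PAQ^\perp$, the Cauchy–Schwarz inequality gives
$$\|A-PAQ\|_*\le\sqrt2\sum_i\sigma_it_i\le\sqrt{2R\cdot4\gamma/\lambda}.$$
The bound $2R$ follows from the triangle inequality. ∎

### 4.2 Proof of Theorem 1

We use the following result.

**Fact 1** [Obozov and Gasnikov, 2026, Theorem 2.3]. *Let $S\subset\mathbb R^d$ be convex. Suppose an oracle, given $x$, either confirms $x\in S$ or returns a unit vector $a$ with $\langle a,y-x\rangle\ge0$ for all $y\in S$. Given $D,\rho>0$, a deterministic method either finds a point of $S$ or correctly reports that $S$ contains no ball of radius $\rho$ with center of norm at most $D$. It takes $O(1+d\log(1+D^2/(d\rho^2)))$ iterations, each with at most one oracle call and $O(d^2)$ operations.*

This recent preprint matters only for the operation count. With the method of Vaidya [1996] in its place, the other two counts in Theorem 1 are unchanged.

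**Lemma 2.** *Let $\mathcal B\subset\mathbb R^d$ be the ball of radius $D$ about the origin, and let $0<\eta\le MD$. Suppose a request at $x_i\in\mathcal B$ returns an $M$-Lipschitz affine function $\varphi_i$. With $O(d\log(2MD/\eta))$ requests and $O(d^3\log(2MD/\eta))$ operations, we can ensure*
$$\min_{x\in\mathcal B}\max_i\varphi_i(x)\ge\min_i\varphi_i(x_i)-\eta .$$
*In particular, if the $\varphi_i$ are linearizations of a convex function, the best request minimizes it over $\mathcal B$ to within $\eta$.*

*Proof.* Make one request at $0$. Then run the method of Fact 1 with $\rho=\eta/(2M)$ for at most its stated number of iterations, never confirming membership. Answer a point $x\notin\mathcal B$ with $-x/\|x\|$. At a point of $\mathcal B$, make a request and answer with $-\nabla\varphi_i/\|\nabla\varphi_i\|$. If the method outputs a point of $\mathcal B$, make a request there too. If some $\varphi_i$ is constant, stop, since the claim already holds.

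Let $v=\min_i\varphi_i(x_i)$ and $S=\{x\in\mathcal B:\max_i\varphi_i(x)<v\}$. All our answers are valid for $S$, and no point submitted or output by the method lies in $S$. Because the method is deterministic, our run is a valid run on $S$. Hence $S$ contains no ball of radius $\rho$.

Suppose some $x\in\mathcal B$ had $\max_i\varphi_i(x)<v-\eta$. The ball of radius $\rho$ about $(1-\rho/D)x$ lies in $\mathcal B$ and within distance $2\rho$ of $x$. It would therefore lie in $S$, a contradiction. ∎

**Part I: Implementing step 4.** Write $\mathcal T=\mathcal T(\ell)$ and $d=\dim\mathcal T\le8kn$. Complete $U$ to an orthogonal matrix $[U,U_\perp]$. The representation $UZ+U_\perp Z'V^\top$ gives orthonormal coordinates on $\mathcal T$, and each conversion costs $O(rmn)$ operations.

Let $X\in\mathcal T$ with $\|X\|_F\le R$. We linearize the nuclear norm at $X$ by the Newton–Schulz iteration [Higham, 2008]:
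$$W_0=X/R,\qquad W_{q+1}=\tfrac12(3W_q-W_qW_q^\top W_q).$$
This iteration preserves singular vectors. It maps a singular value $z\in[0,1]$ to $z'\in[0,1]$ with
$$1-z'=(1-z)^2(1+z/2)\le(1-z)^{3/2}.$$
Since $z(1-z)^a\le1/a$ for $a>0$, it follows that
$$\|W_q\|_2\le1,\qquad\|X\|_*-\langle W_q,X\rangle\le mR(2/3)^q .$$
After $O(\Lambda)$ steps we have a matrix $W$ with $\lambda(\|X\|_*-\langle W,X\rangle)\le\eta$. To compute it cheaply, write $X=BC^\top$ with $2r$ columns in each factor. Every $W_q$ then equals $BZ_qC^\top$ for a $2r\times2r$ matrix $Z_q$, so the cost is $O(rmn+r^3\Lambda)$.

The affine function $\varphi_X(A)=\ell_X(A)+\lambda\langle W,A\rangle$ is $2G\sqrt m$-Lipschitz and satisfies

$$\varphi_X\le\ell_X+\lambda\|\cdot\|_*,\qquad F(X)-\eta\le\varphi_X(X)\le F(X). \tag{5}$$

The number $\varphi_X(X)$ is the estimate used in step 7.

Apply Lemma 2 to these functions on $\mathcal B=\{X\in\mathcal T:\|X\|_F\le R\}$. It makes $I=O(d\Lambda)$ queries $X_i$, after which $\min_{\mathcal B}\max_i\varphi_{X_i}\ge u-2\eta$. For $p\in\mathbb R^I$, define the concave function
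$$\psi(p)=f(0)+\sum_ip_i\big(\varphi_{X_i}(0)-f(0)\big)-R\Big\|\sum_ip_i\Pi_{\mathcal T}\nabla\varphi_{X_i}\Big\|_F .$$
On the probability simplex $\Sigma$, it equals $\min_{\mathcal B}\sum_ip_i\varphi_{X_i}$. By the minimax theorem, $\max_\Sigma\psi\ge u-2\eta$.

Since $|\varphi_{X_i}(0)-f(0)|\le2GR$, the function $\psi$ is $M'$-Lipschitz with $M'=4GR\sqrt{mI}$. Use Lemma 2 again to minimize $-\psi+M'\operatorname{dist}(\cdot,\Sigma)$ over the unit ball to within $\eta$, and project the result onto $\Sigma$. This needs no query to $f$ and gives $p\in\Sigma$ with $\psi(p)\ge u-3\eta$. By (5), the certificate $\ell'=\sum_ip_i\ell_{X_i}$ satisfies (3).

The second use of Lemma 2 costs $O((d\Lambda)^3\Lambda)=O(k^3n^3\Lambda^4)$ operations. This bound also covers the first use, the linearizations, and the formation of $\ell'$.

**Part II: Contraction of the gap.** Let $A\in\mathcal D$, $E=P^\perp AQ^\perp$ and $B=A-E$. Then $B=\Pi_{\mathcal T}A$, so $\|B\|_F\le R$. By (3) and $\lambda\le G$,
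$$\ell'(A)+\lambda\|A\|_*\ge u-3\eta-2G\|E\|_* .$$
By Lemma 1,
$$\ell(A)+\lambda\|A\|_*\ge\beta(\ell)+\tfrac\lambda2\|E\|_* .$$
Combine these inequalities with weights $\theta$ and $1-\theta$. Since $\theta\le1/5$, we have $(1-\theta)\lambda/2\ge2\lambda/5=2G\theta$, so the terms in $E$ can be dropped. Minimizing over $A$ yields
$$\beta\big((1-\theta)\ell+\theta\ell'\big)\ge(1-\theta)\beta(\ell)+\theta(u-3\eta).$$
Let $\Gamma_j$ be the value of $u-\beta(\ell)$ after round $j$. As $u$ never increases,
$$\Gamma_j\le(1-\theta)\Gamma_{j-1}+3\theta\eta .$$
By (2), $\Gamma_0\le GR$. Hence $\Gamma_J\le e^{-\theta J}GR+3\eta\le4\eta$. By (2) and (5), $F(\hat A)\le u+\eta\le F(A_*)+5\eta=F(A_*)+\epsilon$.

There are $J=O(\sqrt k\Lambda)$ rounds. Each uses $O(kn\Lambda)$ queries, at most $4k+1$ leading singular pairs, and $O(k^3n^3\Lambda^4)$ operations. Multiplying gives the stated counts. ∎

### 4.3 Proof of Theorem 2

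**Part I: Properties of the potential.** The function $\Phi$ is translation invariant, monotone under inclusion, and zero on singletons. In particular, $\Phi\ge0$.

Call a random matrix $\xi$ *subgaussian* if $\mathbb Ee^{\langle\Theta,\xi\rangle}\le e^{\|\Theta\|_F^2/2}$ for all $\Theta$. For a nonempty bounded set $S$, let
$$w(S)=\sup_{\xi\text{ subgaussian}}\mathbb E\sup_{A\in S}\langle A,\xi\rangle .$$
A subgaussian $a\times b$ matrix with $a\le b$ satisfies

$$\mathbb E\|\xi\|_2\le2\sqrt{2(a+b)\log9}\le6\sqrt b. \tag{6}$$

Indeed, $\|\xi\|_2$ is at most twice the maximum of $x^\top\xi y$ over $1/4$-nets of the two unit spheres, and these nets can be chosen with at most $9^a$ and $9^b$ points.

**Lemma 3.** *Let $K'\subset K$ be nonempty compact convex sets.*

*(a) If $\operatorname{dist}(c(K),K')\ge4$, then $\Phi(K')\le\Phi(K)-1/5$.*

*(b) We have $\Phi(K)\le w(K)$. Moreover, for every linear subspace $\mathcal L$,*
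$$\Phi(4K)-\Phi(K)\le2\dim\mathcal L+3\,w(\Pi_{\mathcal L^\perp}K).$$

*Proof.* Let $\Psi(X)=\operatorname{dist}(X,K)^2/2$. Draw $X\sim\nu_K$ and set $\xi=\nabla\Psi(X)=X-\Pi_KX$. The gradient of $\Psi$ is 1-Lipschitz, so
$$\langle\Theta,\nabla\Psi(X)\rangle-\Psi(X)\le\|\Theta\|_F^2/2-\Psi(X-\Theta).$$
Exponentiating and integrating shows that $\xi$ is subgaussian. This property of smooth potentials is known; see Altschuler and Chewi [2024].

(a) Write $c=c(K)$. Choose $Z$ with $\|Z\|_F=1$ and $\langle Z,A-c\rangle\ge4$ for all $A\in K'$. The distribution $\nu_K$ is log-concave. By Grünbaum's inequality, every half-space containing its mean has probability at least $1/e$ [Lovász and Vempala, 2007]. Thus $\langle Z,X-c\rangle\le0$ with probability at least $e^{-1}$. Also, $\langle Z,\xi\rangle<-2$ has probability at most $e^{-2}$. With probability at least $e^{-1}-e^{-2}$, we therefore have $\langle Z,\Pi_KX-c\rangle\le2$, and hence $\operatorname{dist}(\Pi_KX,K')\ge2$.

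Since $K'\subset K$, the projection inequality gives
$$\operatorname{dist}(X,K')^2\ge\operatorname{dist}(X,K)^2+\operatorname{dist}(\Pi_KX,K')^2.$$
Consequently,
$$e^{\Phi(K')-\Phi(K)}\le\mathbb Ee^{-\operatorname{dist}(\Pi_KX,K')^2/2}\le1-(e^{-1}-e^{-2})(1-e^{-2})\le4/5\le e^{-1/5}.$$

(b) For $t>0$ we have $\operatorname{dist}(X,tK)^2/2=t^2\Psi(X/t)$. Its derivative in $t$ is $-\langle\Pi_{tK}X,\xi_t\rangle/t$, where $\xi_t=X-\Pi_{tK}X$. The integrand has Gaussian tails, so we may differentiate under the integral:
$$\frac d{dt}\Phi(tK)=\frac1t\,\mathbb E\langle\Pi_{tK}X,\xi_t\rangle,\qquad X\sim\nu_{tK}.$$
The logarithmic gradient of the density of $\nu_{tK}$ is $-\xi_t$. For $\|Z\|_F=1$, integration by parts in the direction $Z$ gives
$$\mathbb E\big[\langle Z,\Pi_{tK}X\rangle\langle Z,\xi_t\rangle\big]=\mathbb E\big[\partial_Z\langle Z,\Pi_{tK}X\rangle\big]\le1,$$
because $\Pi_{tK}$ is bounded and 1-Lipschitz. Sum this over an orthonormal basis of $\mathcal L$. Since $\xi_t$ is subgaussian, the component in $\mathcal L^\perp$ contributes at most $t\,w(\Pi_{\mathcal L^\perp}K)$. Hence
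$$\frac d{dt}\Phi(tK)\le\frac{\dim\mathcal L}t+w(\Pi_{\mathcal L^\perp}K).$$
Integrating over $[1,4]$ proves the second claim. Taking $\mathcal L=\{0\}$ and integrating over $(0,1]$ proves the first, since $\Phi(tK)\to0$ as $t\to0$. ∎

**Part II: The cost of changing scale.** Call one pass of the outer loop a *phase*. At the start of phase $s$ we have $u-\beta\le\Delta_s$. This follows from (2) for $s=0$, and from the exit condition of the previous phase for $s>0$. The same condition shows that the output is $\epsilon$-optimal.

Let $u_s$ be the value of $u$ at the start of phase $s$, and let $S_s=\{A\in\mathcal D:\hat F(A)\le u_s\}$ for the model at that time. This set contains $A_*$. We claim that every nonempty compact convex $K\subset S_s$ satisfies

$$\Phi(4K/\delta_s)-\Phi(K/\delta_s)=O(D_s),\qquad D_s:=\min\{\kappa n,\sqrt{nH(\Delta_s)}\}+\min\Big\{\kappa^2,\frac{\sqrt\kappa\,GR}{\Delta_s}\Big\}. \tag{7}$$

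By the minimax theorem, some certificate $\ell$ formed from the linearizations available at the start of the phase has $\beta(\ell)=\beta$. Lemma 1 applies to every $A\in S_s$ with $\gamma\le\Delta_s$. Hence all $A\in K/\delta_s$ satisfy
$$\|P^\perp AQ^\perp\|_*\le32\sqrt k,\qquad\|A-PAQ\|_*\le16\sqrt{8H(\Delta_s)},\qquad\|PAQ\|_*\le16GR/\Delta_s .$$
Now use the duality of the nuclear and spectral norms, and apply (6) to $\xi$ and to the $r\times r$ subgaussian matrix $U^\top\xi V$. This gives the following choices in Lemma 3(b).

| $\mathcal L$ | $\dim\mathcal L$ | $w(\Pi_{\mathcal L^\perp}K/\delta_s)$ |
|---|---|---|
| $\mathbb R^{m\times n}$ | $mn$ | $0$ |
| $\mathcal T(\ell)$ | $\le8\kappa n$ | $O(\sqrt{nk})$ |
| $\{A:A=PAQ\}$ | $\le16\kappa^2$ | $O(\sqrt{nH(\Delta_s)})$ |
| $\{0\}$ | $0$ | $O(\sqrt{nH(\Delta_s)}+\sqrt\kappa\,GR/\Delta_s)$ |

The first row when $k>m$, and the second when $k\le m$, bound the left side of (7) by $O(\kappa n)$. The last two rows bound it by $O\big(\sqrt{nH(\Delta_s)}+\min\{\kappa^2,\sqrt\kappa GR/\Delta_s\}\big)$. Together these prove (7).

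**Part III: Progress within a phase.** Fix $s$ and drop it from $\Delta_s,\tau_s,\delta_s$. Throughout the phase, $u\le u_s$ and $\beta\ge u_s-\Delta$. Whenever the while condition holds, we therefore have

$$\beta<\tau-\Delta/4\qquad\text{and}\qquad u>\tau+\Delta/4. \tag{8}$$

In particular, the set $K$ in step 5 is nonempty.

Consider a query $A^+$ that does not end the phase, and let $K'\subset K$ be the next set. Put $\alpha=G/(8\delta)$ and take any $B\in K'$. Strong convexity of the problem in step 6 gives
$$\lambda\|A^+\|_*+\alpha\|B-A^+\|_F^2\le\lambda\|B\|_*+\alpha\|B-C\|_F^2 .$$
We also have
$$f(A^+)\le\ell_{A^+}(B)+G\|B-A^+\|_F\le\ell_{A^+}(B)+\frac{G^2}{4\alpha}+\alpha\|B-A^+\|_F^2 .$$
Add these inequalities and use $\ell_{A^+}(B)+\lambda\|B\|_*\le\tau$ to obtain
$$F(A^+)\le\tau+2G\delta+\alpha\|B-C\|_F^2 .$$
By (8), $F(A^+)>\tau+\Delta/4=\tau+4G\delta$. Thus $\|B-C\|_F>4\delta$, and Lemma 3(a) gives
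$$\Phi(K'/\delta)\le\Phi(K/\delta)-1/5 .$$
Since $\Phi\ge0$, the phase ends after a finite number $T_s$ of queries.

Suppose $T_s\ge1$. Let $K$ and $\hat F$ be the set and the model just before the last query. The first set of the phase lies in $S_s$, so
$$\Phi(K/\delta_s)\le\Phi(S_s/\delta_s)-(T_s-1)/5 .$$
Let $B$ minimize $\hat F$ on $\mathcal D$. Every $A\in S_{s+1}$ has $\hat F(A)\le u_s=\tau+\Delta/2$. By convexity and (8),
$$\hat F\big(\tfrac23B+\tfrac13A\big)\le\tfrac23(\tau-\Delta/4)+\tfrac13(\tau+\Delta/2)=\tau .$$
Hence $S_{s+1}\subset3K-2B$. As $\delta_{s+1}=3\delta_s/4$, the set $S_{s+1}/\delta_{s+1}$ lies in a translate of $4K/\delta_s$. Now (7) yields

$$\Phi(S_{s+1}/\delta_{s+1})\le\Phi(S_s/\delta_s)-(T_s-1)/5+O(D_s). \tag{9}$$

If $T_s=0$, then $S_{s+1}=S_s$, and by convexity $S_{s+1}/\delta_{s+1}$ lies in a translate of $4S_s/\delta_s$. So (9) holds in this case too.

**Part IV: Summation.** By Lemma 3(b) and (6), $\Phi(S_0/\delta_0)\le6\sqrt nR/\delta_0=96\sqrt n$. Since $H(\Delta_s)\ge1$, we have $D_s\ge\sqrt n\ge1$. Summing (9) therefore gives $\sum_sT_s=O(\sum_sD_s)$.

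The phase that comes $j$ places before the last has $\Delta_s\ge(4/3)^j\epsilon$, and hence $H(\Delta_s)\le(3/4)^jH(\epsilon)$. For a fixed $q\in(0,1)$ and all $y>0$,
$$\sum_{j\ge0}\min\{1,yq^j\}=O(\log(1+y)).$$
Apply this to the two terms of $D_s$, with $q=\sqrt{3/4}$ and $q=3/4$. The result is $\sum_sD_s=O(N(\epsilon))$. The initial query is absorbed because $N(\epsilon)\ge\log2$. ∎

### 4.4 Proof of Theorem 3

We embed a standard hard problem into (1) in two ways, one for each term of $N(\epsilon)$.

**Fact 2** [Braun et al., 2017, Theorem IV.2]. *Consider convex functions on $[-1,1]^d$ that are 1-Lipschitz in $\|\cdot\|_\infty$, with oracles returning values and subgradients of $\ell_1$-norm at most one. For $\epsilon'$ below an absolute constant, finding an $\epsilon'$-minimizer with probability $2/3$ requires $\Omega(d\log(1/\epsilon'))$ queries, also for randomized algorithms.*

**Part I: The reduction.** Let $h_0$ be such a function. At the cost of one query, assume $h_0(0)=0$. With $t(x)=\max\{1,\|x\|_\infty\}$, extend $h_0$ to $\mathbb R^d$ by
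$$h_1(x)=t(x)\,h_0\big(x/t(x)\big)+2(t(x)-1)=\max_{y\in[-1,1]^d}\Big\{\langle g_y,x\rangle+\big(h_0(y)-\langle g_y,y\rangle+2\big)t(x)\Big\}-2,$$
where $g_y$ is the subgradient returned at $y$. The maximum is attained at $y=x/t(x)$, and each coefficient of $t(x)$ lies in $[0,2]$. Thus $h_1$ is convex and 3-Lipschitz in the Euclidean norm, and one query to $h_0$ answers a query to $h_1$. Since $h_0\ge-1$, we also have $h_1(x)\ge h_0(x/t(x))$. So approximate minimizers of $h_1$ give equally good ones for $h_0$.

Given $\rho>0$ and a matrix block $B$ with $d$ entries, let
$$h(B)=\frac{G\rho}{6\sqrt d}\,h_1(\sqrt d\,B/\rho).$$
This function is $G/2$-Lipschitz and has a minimizer $B_*$ with $\|B_*\|_F\le\rho$. By Fact 2, there is an absolute constant $C_1\ge5$ such that minimizing $h$ to within $2\epsilon$ takes

$$\Omega\Big(d\log\frac{G\rho}{\epsilon\sqrt d}\Big)\text{ queries whenever }\frac{G\rho}{\epsilon\sqrt d}\ge C_1. \tag{10}$$

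Let $p=\min\{m,\lfloor k/4\rfloor\}$. Since $k\ge4$, we have $p\ge1$ and $\kappa/8\le p\le\kappa$. For an integer $q\le p$ and a fixed block $B(A)$ of $A$, define
$$f(A)=h(B(A))-\lambda\min\Big\{\sum_{i\le q}A_{ii},\,R/2\Big\}.$$
This loss is convex, and it is $G$-Lipschitz because $\lambda\sqrt q\le G/2$. Moreover, $F(A)=h(B(A))+\lambda\chi(A)$, where
$$\chi(A)=\|A\|_*-\min\Big\{\sum_{i\le q}A_{ii},R/2\Big\}\ge\max\{0,\|A\|_*-R/2\}.$$
Suppose that some matrix $A^\circ$ satisfies

$$B(A^\circ)=B_*,\qquad\chi(A^\circ)\le\tfrac12\min\{\epsilon/\lambda,R\}. \tag{11}$$

The function $F$ is coercive, and each of its minimizers has $\chi\le R/2$ and hence nuclear norm at most $R$. So Assumption 1 holds. Also, if $\hat A$ is $\epsilon$-optimal for $F$, then $B(\hat A)$ is $2\epsilon$-optimal for $h$. Thus (10) is a lower bound for (1).

**Part II: Two embeddings.** Put $y_1=\sqrt{H(\epsilon)/n}$ and $y_2=GR/(\epsilon\sqrt\kappa)$, so that
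$$N(\epsilon)=n\kappa\log(1+y_1/\kappa)+\kappa^2\log(1+y_2/\kappa).$$
Take $C_0=16C_1^2$. Then $y_2\ge y_1\ge4C_1$.

For the first embedding, let $1\le r\le r_1:=\min\{p,\lfloor n/2\rfloor\}$ and $q=r$. Let the block consist of rows $1,\dots,r$ and columns $r+1,\dots,n$, so $rn/2\le d\le rn$. Set
$$\rho^2=\frac{\min\{\epsilon R/\lambda,R^2\}}{2r},\qquad a=\frac R{2r}.$$
Let $A^\circ$ be $[\,aI_r\;\;B_*]$ padded with zero rows. Then
$$\chi(A^\circ)=\sum_{i\le r}\Big(\sqrt{a^2+\sigma_i(B_*)^2}-a\Big)\le\frac{\rho^2}{2a}=\tfrac12\min\{\epsilon/\lambda,R\},$$
so (11) holds. Since $G\rho/(\epsilon\sqrt d)\ge y_1/(4r)$, we obtain the lower bound $\Omega\big(nr\log\frac{y_1}{4r}\big)$ whenever $y_1/(4r)\ge C_1$.

For the second embedding, suppose $p\ge2$, and let $1\le r\le r_2:=\lfloor p/2\rfloor$ and $q=p$. Let the block consist of rows $1,\dots,r$ and columns $r+1,\dots,p$, so $r\kappa/16\le d\le r\kappa$. Set $\rho=R/(4\sqrt r)$. Let $A^\circ$ be
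$$\begin{pmatrix}(B_*B_*^\top)^{1/2}&B_*\\B_*^\top&(B_*^\top B_*)^{1/2}\end{pmatrix}$$
padded with zeros. This $p\times p$ matrix is positive semidefinite, with trace $2\|B_*\|_*\le2\sqrt r\rho=R/2$. Hence $\chi(A^\circ)=0$ and (11) holds. Since $G\rho/(\epsilon\sqrt d)\ge y_2/(4r)$, we obtain the lower bound $\Omega\big(\kappa r\log\frac{y_2}{4r}\big)$ whenever $y_2/(4r)\ge C_1$.

**Part III: Choosing the rank.** In embedding $i$ we have $\kappa/24\le r_i\le\kappa$. Choose $r=\min\{r_i,\lfloor y_i/(4C_1)\rfloor\}\ge1$ and put $z=y_i/(4r)\ge C_1\ge5$. If $r<r_i$, then $r\log z=\Omega(y_i)$, and $y_i\ge\kappa\log(1+y_i/\kappa)$. If $r=r_i$, then $1+y_i/\kappa\le1+4z\le z^2$. In both cases,
$$r\log z=\Omega\big(\kappa\log(1+y_i/\kappa)\big).$$
For $p\ge2$, the two embeddings therefore give the two terms of $N(\epsilon)$, and the larger term is at least half of their sum.

If $p=1$, then $\kappa\le8$. Since $GR/\epsilon\le H(\epsilon)=ny_1^2$, the second term of $N(\epsilon)$ is at most
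$$64\log(1+ny_1^2)\le128\,n\log(1+y_1)\le128\,n\kappa\log(1+y_1/\kappa).$$
So the first embedding suffices. ∎

## 5 Conclusion

For Lipschitz losses with exact first-order information, the high-accuracy query complexity of nuclear norm regularization scales with $\min\{G^2/\lambda^2,m\}\,n$ rather than $mn$. Algorithm 2 attains the optimal count under the conditions of Theorem 3. Algorithm 1 is SVD-free and has a bounded running time, but its query bound is larger by a factor $G/\lambda$ and logarithms as $\epsilon\to0$ with $k\le m$. Whether one algorithm can have both properties remains open. The cutting-plane routine in Fact 1 has large constants, and we report no experiments and make no claim about practical speed.

## References

[Altschuler and Chewi, 2024] J. Altschuler and S. Chewi. Shifted composition II: Shift Harnack inequalities and curvature upper bounds. arXiv preprint, 2024.

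[Braun et al., 2017] G. Braun, C. Guzmán, and S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Transactions on Information Theory*, 63(7):4709–4724, 2017. Numbering as in arXiv:1407.5144v3.

[Bullins et al., 2026] B. Bullins, C. Guzmán, D. Martínez-Rubio, and M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.

[Ding and Grimmer, 2023] L. Ding and B. Grimmer. Revisiting spectral bundle methods: Primal-dual (sub)linear convergence rates. *SIAM Journal on Optimization*, 33, 2023.

[Duchi and Singer, 2009] J. Duchi and Y. Singer. Efficient online and batch learning using forward backward splitting. *Journal of Machine Learning Research*, 10:2899–2934, 2009.

[Garber and Kaplan, 2022] D. Garber and A. Kaplan. Low-rank mirror-prox for nonsmooth and low-rank matrix optimization problems. arXiv:2206.11523, 2022.

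[Hadwiger, 1975] H. Hadwiger. Das Wills'sche Funktional. *Monatshefte für Mathematik*, 79, 1975.

[Helmberg and Rendl, 2000] C. Helmberg and F. Rendl. A spectral bundle method for semidefinite programming. *SIAM Journal on Optimization*, 10, 2000.

[Higham, 2008] N. Higham. *Functions of Matrices: Theory and Computation*. SIAM, 2008.

[Hsieh and Olsen, 2014] C.-J. Hsieh and P. Olsen. Nuclear norm minimization via active subspace selection. In *ICML*, 2014.

[Jiang et al., 2020] H. Jiang, Y. T. Lee, Z. Song, and S. C.-w. Wong. An improved cutting plane method for convex optimization, convex-concave games, and its applications. In *STOC*, 2020.

[Johnson and Guestrin, 2015] T. Johnson and C. Guestrin. Blitz: A principled meta-algorithm for scaling sparse optimization. In *ICML*, 2015.

[Lemaréchal et al., 1995] C. Lemaréchal, A. Nemirovskii, and Y. Nesterov. New variants of bundle methods. *Mathematical Programming*, 69, 1995.

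[Liu et al., 2021] A. Liu, R. Paes Leme, and J. Schneider. Optimal contextual pricing and extensions. In *SODA*, 2021.

[Loginov et al., 2026] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.

[Lotz et al., 2020] M. Lotz, M. McCoy, I. Nourdin, G. Peccati, and J. Tropp. Concentration of the intrinsic volumes of a convex body. In *Geometric Aspects of Functional Analysis*. Springer, 2020.

[Lovász and Vempala, 2007] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30, 2007.

[Martínez-Rubio and Guzmán, 2026] D. Martínez-Rubio and C. Guzmán. Stable movement for nondual Lipschitz convex optimization: Efficiency and nearly optimal oracle rates. arXiv:2609.20701, 2026.

[Nemirovski et al., 2010] A. Nemirovski, S. Onn, and U. Rothblum. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 35:52–78, 2010.

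[Obozov and Gasnikov, 2026] M. Obozov and A. Gasnikov. Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288, 2026.

[Thekumparampil et al., 2020] K. Thekumparampil, P. Jain, P. Netrapalli, and S. Oh. Projection efficient subgradient method and optimal nonsmooth Frank-Wolfe method. In *NeurIPS*, 2020.

[Vaidya, 1996] P. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 73, 1996.

[Wills, 1973] J. Wills. Zur Gitterpunktanzahl konvexer Mengen. *Elemente der Mathematik*, 28, 1973.

[Xiao et al., 2017] Y. Xiao, Z. Li, T. Yang, and L. Zhang. SVD-free convex-concave approaches for nuclear norm regularization. In *IJCAI*, pages 3126–3132, 2017.
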